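# Principal Component Pursuit with Non-Sparse Errors: The Worst-Case Entrywise Error Is Quadratic in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Feng (2019) proved Frobenius consistency of bounded Principal Component Pursuit under independent median-zero errors, and asked whether consistency also holds entrywise. We answer this for $N\times N$ matrices of rank at most $r\to\infty$ and incoherence $\mu\ge 8$, with error densities bounded above and below near zero. For any weight $\lambda\le (N\log N)^{-1/2}$ on the $\ell_1$ loss, the unconstrained estimator is entrywise consistent over the model if and only if $\mu r^2/(\lambda N)\to0$. Necessity holds for every $\lambda\le c/\sqrt N$, so none of these weights can handle rank $N^{1/4}$. The lower bound comes from an example in which Gaussian or Cauchy errors with arbitrarily mild heteroskedasticity create a spurious, localized factor. The upper bound needs no moments and no condition on the singular values.

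## 1 Introduction

In a factor model one often needs the common component of a particular unit at a particular date. A small average error gives no guarantee for this task. We study the largest error of a robust convex estimator in the model

$$Y=L_0+Z_0, \tag{1}$$

where $L_0$ is an $N\times N$ matrix of rank at most $r$ with incoherence parameter $\mu$, and $Z_0$ has independent median-zero entries. The estimator is

$$\hat L\in\arg\min_L\ \|L\|_*+\lambda\|Y-L\|_1\quad\text{s.t. }\|L\|_\infty\le\alpha. \tag{2}$$

For $\alpha=\infty$ this is the Principal Component Pursuit (PCP) of Candès et al. (2011) and Chandrasekaran et al. (2011). For finite $\alpha$ it is the bounded version of Bai and Feng (2019). With $\lambda\asymp\mu^{1/3}N^{-2/3}$, they bound the mean squared error by a multiple of $\{\alpha\mu r\vee\mu^{11/3}r^3\}N^{-1/3}$, which allows ranks up to about $N^{1/9}$. They raise the questions of a lower bound and of consistency in the $\ell_\infty$ norm.

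We show that the worst-case $\ell_\infty$ error has order

$$\frac{\mu r^2}{\lambda N}.$$

The upper bound holds for $C\mu r/N\le\lambda\le(N\log N)^{-1/2}$, provided that $\alpha$ leaves room for this error. The lower bound holds for $C\mu r/N\le\lambda\le c/\sqrt N$ and every $\alpha\ge\|L_0\|_\infty$, provided that $\mu\ge8$, $r\ge C$ and $\lambda^4Nr^3\log^2N\le c$. Ignoring $\mu$ and logarithms, entrywise consistency therefore ends at rank $N^{1/6}$ under the tuning of Bai and Feng. It ends at rank $N^{1/4}$ under the best $\lambda\le c/\sqrt N$.

The square on $r$ is not explained by shrinkage. Reducing each singular value of $L_0$ by $1/\lambda$ moves an entry by at most $\mu r/(\lambda N)$. In our example, the error scales are slightly correlated with the signs of $L_0$, so the shrinkage biases of different factors add up in a common direction. One true factor passes part of this bias to a group of about $N/(\mu r^2)$ units. The estimator responds with a spurious factor that has a fixed share of its mass on that group, and is thus $r$ times more concentrated than incoherence allows any true factor to be.

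Frobenius bounds for nuclear norm penalties with robust losses appear in Elsener and van de Geer (2018), Alquier et al. (2019), d'Orsi et al. (2021), Belloni et al. (2023) and Feng (2024). They give mean squared errors of order $r/N$, up to logarithms, under entry bounds or related curvature conditions. The closest entrywise result is that of Chen et al. (2021). It concerns a convex program with an additional squared loss, under sub-Gaussian noise, sparse outliers and a signal strength condition, and it is nearly optimal for bounded rank and condition number. Wang and Fan (2022) and Shen and Xia (2023) obtain entrywise bounds under heavy tails for nonconvex procedures. These works do not determine how the entrywise error of (2) depends on the rank. Salakhutdinov and Srebro (2010) show that very uneven sampling harms nuclear norm regularization. In our example the error scales may differ by only one percent.

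We borrow several ideas. Section 3 adapts the Bernoulli device of Bai and Feng. Section 4 uses leave-one-out comparisons, as do Abbe et al. (2020) and Chen et al. (2021), together with the factorized form of the nuclear norm (Srebro et al., 2005). The example exploits the classical fact that entrywise multiplication by a Hadamard matrix of order $q$ can increase an operator norm by $\sqrt q$.

Section 2 builds the example and its dual certificate. Section 3 shows that the estimator follows it. Section 4 develops a row-wise optimality condition for the upper bound. The theorems are in Section 5, and Section 6 concludes. Two lemmas are proved in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean or operator norm. The symbols $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the nuclear, Frobenius, entrywise $\ell_1$ and maximum norms. Row $i$ of $H$, as a vector, is $H_i$, and $\circ$ is the entrywise product. Put

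$$\tau=1/\lambda,\qquad k=N/(\mu r).$$

The claimed rate is then $\tau r/k$. In terms of $H=L-L_0$, problem (2) minimizes

$$F(H)=\|Z_0-H\|_1+\tau\|L_0+H\|_*. \tag{3}$$

Let $L_0=U\Sigma V^\top$ be a compact singular value decomposition. Let $\Phi$ be the space of matrices $UX_1^\top+X_2V^\top$, and let $\mathcal P_\Phi$ be the orthogonal projection onto it.

Constants $c,C$ depend only on the fixed parameters of the error distributions. A further constant $C_0$ is chosen last. In Sections 2–4 and the Appendix, $o(1)$ denotes a quantity that tends to zero, uniformly in the other parameters, as $C_0\to\infty$. Our conditions force $N\ge C_0$. "With high probability" means with probability at least $1-CN^{-3}$.

We use three standard facts.

**Contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let the pairs $(g_j,b_j)$ be independent, where $g_j$ is a $b_j$-Lipschitz function, $g_j(0)=0$, and $b_j$ is bounded. Let $\varepsilon_j$ be independent random signs, independent of these pairs. For a bounded set $\mathcal K$ and $d\ge1$, the $L^d$ norm of $\sup_{x\in\mathcal K}|\sum_j(g_j(x_j)-\mathbb Eg_j(x_j))|$ is at most four times that of $\sup_{x\in\mathcal K}|\sum_j\varepsilon_jb_jx_j|$.

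**Sub-Gaussian bounds.** Let $\Xi$ have independent centered entries bounded by 2. By Hoeffding's inequality, $\langle\Xi,\Gamma\rangle$ is sub-Gaussian with scale $C\|\Gamma\|_F$ for fixed $\Gamma$. A net of the sphere then gives $\mathbb P(\|\mathcal L\Xi\|>C(\sqrt N+x))\le e^{-x^2}$ for every fixed linear map $\mathcal L$ of bounded Frobenius-to-Frobenius norm.

**Splitting.** For thresholds $\delta_{it}\ge0$, put $\phi_\delta(\Delta)=\sum_{it}(\Delta_{it}^2\wedge\delta_{it}|\Delta_{it}|)$. Separating the entries with $|\Delta_{it}|\le\delta_{it}$ from the others gives

$$|\langle\Gamma,\Delta\rangle|\le\|\Gamma\|_F\,\phi_\delta(\Delta)^{1/2}+\theta\,\phi_\delta(\Delta)\qquad\text{if }|\Gamma_{it}|\le\theta\delta_{it}\text{ for all }i,t. \tag{4}$$

## 2 A Spurious Factor and Its Dual Certificate

**Assumption 1.** The $Z_{0,it}$ are independent with median zero. For fixed positive constants $\zeta,\underline f,\bar f$, each has a density on $[-\zeta,\zeta]$ with values in $[\underline f,\bar f]$.

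**Assumption 2.** The matrix $L_0$ is deterministic and has rank at most $r$. For some $\mu\ge1$, both $\max_i\|U^\top e_i\|^2$ and $\max_t\|V^\top e_t\|^2$ are at most $\mu r/N=1/k$.

The error assumption of Bai and Feng implies Assumption 1. A random $L_0$ independent of $Z_0$ is covered by conditioning.

Call a density $f$ *regular* if it has median zero, is maximal at zero, and is Lipschitz near zero. The centered Gaussian, Cauchy, Laplace and uniform densities are regular. Fix a regular $f$ and $\omega\in(0,1/2]$. The errors in the example are

$$Z_{0,it}=\sigma_{it}\xi_{it},\qquad \xi_{it}\overset{iid}{\sim}f,\qquad \sigma_{it}\in[1-\omega,1+\omega], \tag{5}$$

with deterministic scales. They satisfy Assumption 1.

Since (2) is scale equivariant, we take $f(0)=1/2$ in Sections 2 and 3. The function $\psi(x)=2\mathbb P(\xi_{it}\le x)-1$ then satisfies $\psi'(0)=1$ and $\psi(x)\le x$ for $x\ge0$. In these two sections we assume

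$$\mu\ge8,\quad r\ge C_0,\quad C_0\sqrt N\le\tau\le k/C_0,\quad C_0Nr^3\log^2N\le\tau^4,\quad \alpha_0\ge C_0(1+\tau r/k). \tag{6}$$

Here $\alpha_0$ will be the value of $\|L_0\|_\infty$. Note that $r\le N/k\le\sqrt N\le k$.

**The signal.** Let $q$ be the largest power of two below $r$, and put

$$n=2q\lfloor N/(4q)\rfloor,\qquad s=\frac{8}{\omega\sqrt q},\qquad \bar s=\sqrt{1-s^2},\qquad m=\lceil s^2k\rceil.$$

Then $N/4\le n\le N/2$, $s\le1/10$, and $k/r\le m\le2s^2k\le Ck/r$.

Let $A$ be the first $n/2$ indices, $B$ the next $n/2$, and $J$ the next $m$. Let $a,b,y$ be their indicator vectors, normalized to unit length. Take a symmetric Hadamard matrix $\mathsf H$ of order $q$ and a vector $\chi\in\{\pm1\}^{n/q}$ with zero sum. Define

$$\Theta=\frac{\sqrt q}{n}\,\mathsf H\otimes\chi\chi^\top$$

on $(A\cup B)^2$, and extend it by zero. This matrix has $q$ nonzero singular values, all equal to one. Its range $\mathcal U_0$ is orthogonal to $a,b,y$.

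Set

$$u=\bar sa+sy,\qquad z=\bar sy-sa,\qquad p=\frac{z+2b}{\sqrt5},\qquad p'=\frac{2z-b}{\sqrt5}.$$

The vectors $u,p,p'$ form an orthonormal basis of $\operatorname{span}(a,b,y)$. The low-rank component is

$$L_0=\beta(\Theta-uu^\top),\qquad \beta=\alpha_0m/s^2\in[\alpha_0k,\,2\alpha_0k].$$

**The certificate.** For $\gamma\in[0,1/2]$, define

$$\bar G=\Theta-uu^\top+pp^\top-\gamma p'p'^\top,\qquad \bar H=X-\tau\bar G,$$

where

$$X=\frac\tau5\Big[\frac{2-4\gamma}{\bar s^2}\,yy^\top-\frac{4+2\gamma}{s}\,(ab^\top+ba^\top)+(8-\gamma)\,bb^\top\Big].$$

The matrix $\bar H$ will approximate the bias of the estimator, and $p$ is the spurious factor.

**Lemma 1.** Under (6), there are $\gamma\in[0,1/2]$ and scales as in (5) such that:

a) $L_0$ satisfies Assumption 2. Its entries equal $-\alpha_0$ on $J^2$ and have modulus at most $\alpha_0/2$ elsewhere.

b) $\mathcal P_{\Phi^\perp}\bar H=\tau pp^\top$, $\ \|\bar H\|_F\le C\tau\sqrt r$, and $\tau/5\le y^\top\bar Hy\le\tau$.

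c) $|\bar H_{it}|+\tau|\bar G_{it}|\le C\tau/k$ outside $J^2$.

d) $\mathbb E\operatorname{sign}(Z_{0,it}-\bar H_{it})=\tau\bar G_{it}$ for all $i,t$.

*Proof.* a) The rank is $q+1\le r$. The squared row norms of $U$ and $V$ are at most $(q+2)/n\le8r/N\le1/k$ on $A\cup B$, equal $s^2/m\le1/k$ on $J$, and vanish elsewhere. The entries on $J^2$ are $-\beta s^2/m=-\alpha_0$. The other entries have modulus at most $C\beta(\sqrt r/N+1/\sqrt{kN})\le C\alpha_0/\sqrt r$.

b) Projection onto the orthogonal complement of the range of $L_0$ sends $y,a,b$ to $\bar sz,-sz,b$. Hence

$$\mathcal P_{\Phi^\perp}X=\frac\tau5\big[(2-4\gamma)zz^\top+(4+2\gamma)(zb^\top+bz^\top)+(8-\gamma)bb^\top\big]=\tau(2pp^\top-\gamma p'p'^\top).$$

This proves the first claim. The second follows from $1/s\le\sqrt r$. For the third,

$$y^\top\bar Gy=-s^2+\frac{\bar s^2(1-4\gamma)}5,\qquad \frac{y^\top\bar Hy}{\tau}=\frac{2-4\gamma}{5\bar s^2}-y^\top\bar Gy\in\Big[\frac15,1\Big].$$

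c) Put $\bar x=a+b+y$. If the row and column spaces of $\Gamma$ lie in $\operatorname{span}(a,b,y)$, then

$$|\Gamma_{it}|\le\|\Gamma\|\,\bar x_i\bar x_t. \tag{7}$$

Outside $J^2$ we have $\bar x_i\bar x_t\le C/\sqrt{mN}\le C/k$. Also $\|\Theta\|_\infty\le C/k$. Applying (7) to $\bar G-\Theta$ gives the bound on $\bar G_{it}$.

On $(A\cup B)^2$ we have $|\bar G_{it}|\ge(\sqrt q-2)/n\ge\sqrt q/(2n)$ and $|X_{it}|\le2\tau/(sn)$. The matrix $X$ vanishes outside $(A\cup B)^2\cup J^2$. Therefore

$$|X_{it}|\le\frac\omega2\,\tau|\bar G_{it}|\quad\text{outside }J^2, \tag{8}$$

which gives the bound on $\bar H_{it}$.

d) The required equation is $\psi(\bar H_{it}/\sigma_{it})=-\tau\bar G_{it}$. Outside $J^2$, take $\sigma_{it}=\bar H_{it}/\psi^{-1}(-\tau\bar G_{it})$ if $\bar G_{it}\ne0$, and $\sigma_{it}=1$ otherwise. By (8), part c) and $\psi'(0)=1$, these scales solve the equation and lie in $[1-\omega,1+\omega]$.

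On $J^2$, take $\sigma_{it}=1$. All the equations there reduce to

$$\psi(y^\top\bar Hy/m)+\tau y^\top\bar Gy/m=0.$$

At $\gamma=0$ the left side is positive. At $\gamma=1/2$ it equals $\psi(x)-x\le0$, with $x=y^\top\bar Hy/m$. By continuity it has a root. ∎

## 3 A Bernoulli Device Centered at the Bias

The spurious factor has squared Frobenius norm $\tau^2$. The squared sampling error of the estimator has order $Nr$, which can be much larger. A direct comparison of $\hat L-L_0$ with $\bar H$ would therefore miss the factor. We first remove the linear part of the sampling error, using a Bernoulli device to make that part independent of the observations that supply curvature.

**Lemma 2.** In the model of Lemma 1, the following holds with probability $1-o(1)$. For every $\alpha\in[\alpha_0,\infty]$ and every solution of (2), the error $H=\hat L-L_0$ satisfies

$$y^\top Hy\ge\tau/6,\qquad \langle\Theta,H\rangle\le-\tau q/2.$$

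*Proof.* **Step 1: the device.** Let $\delta_0=\sqrt{r/N}\log N$. Put $\delta_{it}=\delta_0+\tau\bar x_i\bar x_t$ outside $J^2$, and $\delta_{it}=0$ on $J^2$. By (6), $\max\delta_{it}=o(1)$ and

$$\Lambda:=\frac rN\sum_{it}\delta_{it}\le\sqrt{Nr^3}\log N+3\tau r=o(\tau^2).$$

Outside $J^2$, let $w_{it}$ be twice the minimum of the density of $Z_{0,it}-\bar H_{it}$ on $[-\delta_{it},\delta_{it}]$. On $J^2$, let $w_{it}=1$. By Lemma 1 c), $c\le w_{it}\le C$.

Dropping subscripts, we can represent each shifted error as

$$Z_0-\bar H=MD+(1-M)S.$$

Here $M,D,S$ are independent, $M$ is Bernoulli with mean $w\delta$, and $D$ is uniform on $[-\delta,\delta]$. Put $E=\operatorname{sign}S$. By Lemma 1 d), the variables $\Xi=(1-w\delta)E-\tau\bar G$ are centered. They are independent and bounded by 2. Outside $J^2$, each value of $E$ has probability at least $1/4$, and the density of $S$ is at most $C\delta$ on $[-\delta,\delta]$.

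For real $x$,

$$|Z_0-\bar H-x|-|Z_0-\bar H|+\tau\bar Gx=g(x)+2(1-M)(Ex-|S|)_+, \tag{9}$$

where

$$g(x)=M(|D-x|-|D|+Ex)+(\tau\bar G-E)x.$$

Direct integration gives

$$\mathbb E[g(x)\mid E]=w\,h_\delta(x)-\Xi x. \tag{10}$$

Here $h_\delta(x)$ equals $x^2/2$ for $|x|\le\delta$, and $\delta|x|-\delta^2/2$ otherwise.

**Step 2: a comparison point.** Let $\mathcal U_1=\mathcal U_0+\operatorname{span}(a,b)$ and $\mathcal U_2=\mathcal U_0+\operatorname{span}(u,p)$. Define $\Phi_j$ like $\Phi$, with $\mathcal U_j$ as both the row and the column space. Matrices in $\Phi_1$ vanish on $J^2$, and

$$\|\mathcal P_{\Phi_1}(e_ie_t^\top)\|_F^2\le Cr/N. \tag{11}$$

Let $W$ be the unique element of $\Phi_1$ for which $\Xi':=\Xi-w\circ W\in\Phi_1^\perp$. Both $W$ and $\Xi'$ are images of $\Xi$ under fixed linear maps of bounded norm. By (11) and the sub-Gaussian bounds, with high probability

$$\|W\|+\|\Xi'\|\le C\sqrt N,\qquad |W_{it}|\le\delta_{it}/2\ \text{ for all }i,t. \tag{12}$$

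Also $\mathbb EW_{it}^2\le Cr/N$. Put $H^\circ=\bar H+W$ and $L^\circ=L_0+H^\circ$. On the event (12), Lemma 1 gives $\|L^\circ\|_\infty\le\alpha_0$; on $J^2$ this uses $0<\bar H_{it}\le\tau/m\le\alpha_0$. Thus $L^\circ$ is feasible.

Let $\Omega$ be the sum over all entries of the last term of (9), evaluated at $x=W_{it}$. Since $W$ is a function of the signs $E$, conditioning on them gives

$$\mathbb E\Omega\mathbf 1_{(12)}\le C\sum_{it}\delta_{it}\mathbb EW_{it}^2\le C\Lambda=o(\tau^2). \tag{13}$$

**Step 3: the penalty.** Let $\mathcal B(L)=\|L\|_*-\langle\bar G,L\rangle$. The matrix $\bar G$ is an isometry on $\mathcal U_2$ and has norm at most $1/2$ on $\mathcal U_2^\perp$. By duality, $\mathcal B(L)\ge\frac12\|\mathcal P_{\Phi_2^\perp}L\|_*$. Consequently,

$$\mathcal B(L^\circ+\Delta)-\mathcal B(L^\circ)\ge\tfrac12\|\mathcal P_{\Phi_2^\perp}\Delta\|_*-2\mathcal B(L^\circ). \tag{14}$$

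To bound $\mathcal B(L^\circ)$, write $\mathcal P_\Phi H^\circ=UX_1^\top+X_2V^\top$ with $U^\top X_2=0$. Then

$$L_0+\mathcal P_\Phi H^\circ=\beta(U+X_2/\beta)(V+X_1/\beta)^\top-X_2X_1^\top/\beta.$$

Use $\|PQ^\top\|_*\le(\|P\|_F^2+\|Q\|_F^2)/2$ on both terms. The nuclear norm of this matrix is then at most $\langle UV^\top,L^\circ\rangle+\|H^\circ\|_F^2/\beta$.

The matrix $\mathcal P_{\Phi^\perp}W$ has rank at most four, and $\beta\ge C_0\tau r$. Lemma 1 b) and (12) now give

$$\mathcal B(L^\circ)\le\|H^\circ\|_F^2/\beta+2\|\mathcal P_{\Phi^\perp}W\|_*\le C\tau^2r/\beta+C\sqrt N=o(\tau). \tag{15}$$

**Step 4: linear functionals.** Define

$$\mathcal E(\Delta)=\phi_\delta(\Delta)+\tau\|\mathcal P_{\Phi_2^\perp}\Delta\|_*.$$

Let $K$ be the linear map that vanishes on $\mathcal U_1$, sends $y$ to $p'/\langle p',y\rangle$, and is the identity on $(\mathcal U_1+\mathbb Ry)^\perp$. Then $\|K\|\le2$. The range of $K$ is $\mathcal U_2^\perp$, and the range of $I-K$ is $\mathcal U_1$.

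For every $\Gamma$ we thus have $K\Gamma K^\top\in\Phi_2^\perp$ and $\mathcal R\Gamma:=\Gamma-K\Gamma K^\top\in\Phi_1$. By (4),

$$|\langle\Gamma,\Delta\rangle|\le\|\mathcal R\Gamma\|_F\,\mathcal E(\Delta)^{1/2}+\Big(\max_{(i,t)\notin J^2}\frac{|(\mathcal R\Gamma)_{it}|}{\delta_{it}}+\frac{4\|\Gamma\|}\tau\Big)\mathcal E(\Delta). \tag{16}$$

We apply this to $\Gamma=\Xi'$ and to $\Gamma=\varepsilon\circ M$, where $\varepsilon$ is an independent sign matrix. In both cases $\mathbb E\|\Gamma\|\le C\sqrt N$. By (11), also $\mathbb E\|\mathcal R\Gamma\|_\infty\le C\sqrt{r\log N/N}=o(\delta_0)$.

Since $\Xi'\in\Phi_1^\perp$, the matrix $\mathcal R\Xi'$ has rank at most two. Hence $\mathbb E\|\mathcal R\Xi'\|_F\le C\sqrt N$. Next, $\|(I-K)e_i\|^2\le C(r/N+y_i^2)$, so

$$\mathbb E\|\mathcal R(\varepsilon\circ M)\|_F^2\le C\sum_{it}\delta_{it}(r/N+y_i^2+y_t^2)\le C(\Lambda+N).$$

For both choices of $\Gamma$ we conclude that

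$$\mathbb E\sup_{\mathcal E(\Delta)\le\tau^2}|\langle\Gamma,\Delta\rangle|=o(\tau^2). \tag{17}$$

**Step 5: localization.** Condition on $E$, which fixes $W$. By (10) and (12), the conditional mean of $\sum_{it}[g_{it}(W_{it}+\Delta_{it})-g_{it}(W_{it})]$ is at least $c\phi_\delta(\Delta)-\langle\Xi',\Delta\rangle$.

The part of $g_{it}$ that remains random is $2M_{it}$-Lipschitz. By contraction and (17), the largest deviation from the conditional mean over $\{\mathcal E\le\tau^2\}$ has expectation $o(\tau^2)$. Combine this with (9), (13)–(15), (17) and Markov's inequality. With probability $1-o(1)$,

$$F(H^\circ+\Delta)-F(H^\circ)\ge c\,\mathcal E(\Delta)-o(\tau^2)\qquad\text{whenever }\mathcal E(\Delta)\le\tau^2.$$

Every solution has $F(H)\le F(H^\circ)$. By convexity, the same inequality holds along the segment from $H^\circ$ to $H$. Continuity of $\mathcal E$ then forces $\mathcal E(\Delta)=o(\tau^2)$ for $\Delta=H-H^\circ$.

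By (7), the entries of $\mathcal R(yy^\top)$ have modulus at most $C\delta_{it}/\tau$. Thus (16) gives $y^\top\Delta y=o(\tau)$. Since $y^\top Wy=0$, the first claim follows from Lemma 1 b).

Finally, $\mathcal R\Theta=\Theta$ and $|\Theta_{it}|\le\sqrt q\,\delta_{it}/\tau$, so $\langle\Theta,\Delta\rangle=o(\tau\sqrt q)$. We also have $\langle\Theta,\bar H\rangle=-\tau q$ and $|\langle\Theta,W\rangle|\le Cq\sqrt N$. This proves the second claim. ∎

## 4 A Row-Wise Optimality Condition

We now take any model satisfying Assumptions 1 and 2, rescaled so that $\zeta=1$. Throughout this section,

$$\sqrt{N\log N}\le\tau\le k/C_0. \tag{18}$$

Put $\kappa=\tau^2r/k$. Since $r\le N/k$,

$$r^2\log N\le Nr\log N/k\le\kappa. \tag{19}$$

We add to the loss a term that will turn out to be inactive:

$$\ell_{it}(x)=|Z_{0,it}-x|-|Z_{0,it}|+(|x|-r)_+^2/r.$$

Let $\rho_{it}=\mathbb E\ell_{it}$ and $\nu_{it}=\ell_{it}-\rho_{it}$. Each $\nu_{it}$ is 2-Lipschitz. Set $\phi(x)=(x^2\wedge|x|)+x^2/r$. The derivative of $\mathbb E(|Z_{0,it}-x|-|Z_{0,it}|)$ is $2\mathbb P(Z_{0,it}\le x)-1$, so Assumption 1 gives

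$$c\phi\le\rho_{it}\le C\phi.$$

Also $\phi(x+x')\le4\phi(x)+4\phi(x')$ and $x^2/r\le\phi(x)\le2x^2$. Applied to vectors or matrices, these functions are summed over entries. A single subscript $i$ indicates the sum over row $i$.

Define the convex objectives

$$F_0(H)=\ell(H)+\tau\|L_0+H\|_*,\qquad F_i(H)=F_0(H)-\nu_i(H_i),\quad 1\le i\le N.$$

The objective $F_i$ does not involve the errors in row $i$. Each minimizer $H$ of one of these objectives has a *certificate*: a matrix $G\in\partial\|L_0+H\|_*$ such that $-\tau G$ is a subgradient of the corresponding loss at $H$.

**Lemma 3.** With high probability, the following holds for every $0\le j\le N$, every minimizer $H$ of $F_j$, and every certificate $G$. We have $\phi(H)\le C\tau^2r$ and $\operatorname{rank}H\le Cr$, and $G$ has at most $Cr$ singular values above $1/2$.

The proof is in the Appendix. We next show that no row carries more than $C\kappa$ of $\phi(H)$.

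Let $\Pi=UU^\top$. Given $H$, take a compact singular value decomposition $L_0+H=\hat U\hat\Sigma\hat V^\top$. Put $P=\hat U\hat\Sigma^{1/2}$ and $Q=\hat V\hat\Sigma^{1/2}$. For a fixed row $i$, define

$$h=H^\top\Pi e_i,\qquad d_i=\|P^\top(I-\Pi)e_i\|^2.$$

Since $(I-\Pi)L_0=0$,

$$H_i-h=QP^\top(I-\Pi)e_i. \tag{20}$$

We have $\|\Pi e_i\|^2\le1/k$ and $\|\Pi e_i\|_\infty\le1/k$. Split $H$ at modulus one. Bound the contribution of its small entries to $h$ in $\ell_2$, and that of its large entries in $\ell_1$. Together with $\|h\|^2\le\|H\|_F^2/k$, this gives

$$\phi(h)\le C\phi(H)/k. \tag{21}$$

**Lemma 4.** If $H$ minimizes $F_0$, then

$$\ell_i(H_i)+\tau d_i\le\ell_i(h)+\sqrt{\kappa\,\phi(H_i-h)}.$$

If $H$ minimizes $F_i$, the same holds with $\rho_i$ in place of $\ell_i$.

*Proof.* A certificate satisfies $GQ=P$ and $\|G\|\le1$. Decompose $G_i=G^\top(I-\Pi)e_i+G^\top\Pi e_i$. By (20),

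$$\langle G_i,H_i-h\rangle=d_i+\langle G^\top\Pi e_i,H_i-h\rangle\ge d_i-k^{-1/2}\|H_i-h\|.$$

The subgradient inequality gives $\ell_i(H_i)-\ell_i(h)\le-\tau\langle G_i,H_i-h\rangle$. Now use $\|v\|^2\le r\phi(v)$. The argument for $F_i$ is identical. ∎

The next lemma controls the effect of row $i$'s errors on $h$. It is proved in the Appendix.

**Lemma 5.** Fix $\eta>0$. With high probability, for every $i$ and all minimizers $H$ of $F_0$ and $H'$ of $F_i$,

$$\|(H-H')^\top\Pi e_i\|_1\le\eta\,[F_i(H)-F_i(H')]+C_\eta\kappa.$$

**Lemma 6.** With high probability, every minimizer $H$ of $F_0$ satisfies $\phi(H_i)+\tau d_i\le C\kappa$ for all $i$.

*Proof.* Fix $i$. Choose a minimizer $H'$ of $F_i$ and a certificate $G'$ as measurable functions of the errors outside row $i$. Work on the events of Lemmas 3 and 5. Put

$$h'=H'^\top\Pi e_i,\qquad \mathcal X=F_i(H)-F_i(H')\ge0,\qquad \mathcal Y=\phi(H_i)+\tau d_i.$$

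By (21), $\phi(h)+\phi(h')\le C\kappa$. Lemma 4 applied to $H'$ then gives $\phi(H_i')\le C\kappa$. Lemma 4 applied to $H$, together with $F_0(H)\le F_0(H')$, gives

$$c(\mathcal X+\mathcal Y)\le C\kappa+C\sqrt{\kappa\mathcal Y}+2|\nu_i(H_i)|+|\nu_i(h)|+|\nu_i(H_i')|. \tag{22}$$

Let $\tilde\Pi$ project onto the right singular vectors of $G'$ with singular values above $1/2$. Let $\mathcal V$ be spanned by these vectors, $h'$ and $H_i'$. This space is independent of row $i$'s errors and has dimension at most $Cr$.

Condition on $\mathcal V$, and apply Hoeffding's inequality on an $N^{-1}$-net of its ball of radius $N^2$. With probability at least $1-N^{-5}$,

$$|\nu_i(v)|\le C\sqrt{r\log N}\,\|v\|+1\qquad\text{for all }v\in\mathcal V\text{ with }\|v\|\le N^2. \tag{23}$$

We show that $h$ and $H_i$ are close to $\mathcal V$ in $\ell_1$. Lemma 5 gives $\|h-h'\|_1\le\eta\mathcal X+C_\eta\kappa$. The subgradient inequality for the loss at $H'$ gives

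$$\begin{aligned}\frac{\mathcal X}\tau&\ge\|PQ^\top\|_*-\langle G',PQ^\top\rangle=\tfrac12\|P\|_F^2+\tfrac12\|Q\|_F^2-\langle P,G'Q\rangle\\&\ge\tfrac12\big(\|Q\|_F^2-\|G'Q\|_F^2\big)\ge\tfrac38\|(I-\tilde\Pi)Q\|_F^2.\end{aligned}$$

With (20), this yields

$$\|(I-\tilde\Pi)(H_i-h)\|_1\le\sqrt N\sqrt{\frac{8\mathcal X}{3\tau}}\sqrt{\frac{\mathcal Y}\tau}\le\frac{\sqrt N}\tau(\mathcal X+\mathcal Y).$$

Apply (23) to $h'$, to $H_i'$, and to $h'+\tilde\Pi(H_i-h)$. Each has norm at most $C\sqrt{r(\kappa+\mathcal Y)}$, and each lies in the ball by Lemma 3. By (19) and the Lipschitz property of $\nu_i$, inequality (22) becomes

$$c(\mathcal X+\mathcal Y)\le C_\eta\kappa+C\sqrt{\kappa\mathcal Y}+C\big(\eta+\sqrt N/\tau\big)(\mathcal X+\mathcal Y).$$

Choose $\eta$ to be a small constant. Since $\sqrt N/\tau=o(1)$, we obtain $\mathcal X+\mathcal Y\le C\kappa$. A union bound over $i$ finishes the proof. ∎

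## 5 Main Results

**Theorem 1 (lower bound).** Fix a regular density $f$ and $\omega\in(0,1/2]$. There are constants $c,C_0>0$ with the following property. Whenever (6) holds, there are errors of the form (5) and a matrix $L_0$ satisfying Assumption 2, with $\|L_0\|_\infty=\alpha_0$, such that with probability at least $0.99$,

$$\|\hat L-L_0\|_\infty\ge c\,\frac{\mu r^2}{\lambda N},\qquad \frac1{N^2}\|\hat L-L_0\|_F^2\ge c\,\frac r{(\lambda N)^2}$$

for every $\alpha\in[\alpha_0,\infty]$ and every solution of (2).

*Proof.* Apply Lemma 2. The average entry of $H$ on $J^2$ is $y^\top Hy/m\ge\tau/(6m)\ge c\tau r/k$. Also $\|H\|_F\ge|\langle\Theta,H\rangle|/\sqrt q\ge\tau\sqrt q/2$. ∎

**Theorem 2 (upper bound).** There are constants $C,C_0$, depending only on $\zeta,\underline f,\bar f$, with the following property. Suppose that Assumptions 1 and 2 hold and that

$$C_0\,\mu r/N\le\lambda\le(N\log N)^{-1/2},\qquad \|L_0\|_\infty+C\frac{\mu r^2}{\lambda N}\le\alpha\le\infty.$$

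Then, with probability at least $1-N^{-2}$, every solution of (2) satisfies

$$\|\hat L-L_0\|_\infty\le C\,\frac{\mu r^2}{\lambda N},\qquad \frac1{N^2}\|\hat L-L_0\|_F^2\le C\,\frac r{(\lambda N)^2}\Big(1+\frac{\mu r^2}{\lambda N}\Big).$$

*Proof.* Let $H$ minimize $F_0$, and put $\Pi'=VV^\top$. Apply Lemma 6 to the problem and to its transpose. We have

$$H=\Pi H+H\Pi'-\Pi H\Pi'+(I-\Pi)PQ^\top(I-\Pi').$$

By Lemma 6 and the Cauchy–Schwarz inequality, the entries of the last term are at most $C\kappa/\tau=C\tau r/k$ in modulus.

For the other terms, use (4) with unit thresholds. The row and column bounds of Lemma 6 show that the entries of $\Pi H$ and $H\Pi'$ are at most $C(\sqrt{\kappa/k}+\kappa/k)$. The matrix $\Pi e_ie_t^\top\Pi'$ has Frobenius norm at most $1/k$ and entries at most $1/k^2$, so Lemma 3 gives the same bound for $\Pi H\Pi'$. Since $\tau\le k$, we conclude that

$$\|H\|_\infty\le C\tau r/k\le r/2,\qquad \|H\|_F^2\le(1+\|H\|_\infty)\,\phi(H)\le C\tau^2r(1+\tau r/k).$$

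On $\{\|H\|_\infty\le r\}$, the convex functions $F$ and $F_0$ differ by a constant. All minimizers of $F_0$ lie in $\{\|H\|_\infty\le r/2\}$. By convexity, $F$ and $F_0$ have the same minimizers. These are feasible for (2) by the condition on $\alpha$, so they are exactly its solutions. ∎

Fix $f$ and $\omega$ as in Theorem 1. Say that PCP is *entrywise consistent* for sequences $(r,\mu,\lambda)$ if $\|\hat L-L_0\|_\infty\to0$ in probability along every sequence of models satisfying Assumption 2 and (5).

**Corollary 1.** Let $\alpha=\infty$, $\mu\ge8$ and $r\to\infty$.

a) If $\lambda\le(N\log N)^{-1/2}$, then PCP is entrywise consistent if and only if $\mu r^2/(\lambda N)\to0$. Sufficiency holds for all errors satisfying Assumption 1.

b) The condition is necessary whenever $\lambda\le1/(C_0\sqrt N)$. In particular, no such tuning is entrywise consistent unless $\mu r^2/\sqrt N\to0$.

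*Proof.* Sufficiency follows from Theorem 2. For necessity, suppose that $\tau\mu r^2/N\ge\epsilon>0$ along a subsequence. Let $r_0=\lceil C_0\rceil$, with $C_0$ from Theorem 1.

Suppose first that $8r_0^2\tau\le N$. Starting from $(r_0,8)$ and increasing the two parameters, we can find $r'\in[r_0,r]$ and $\mu'\in[8,\mu]$ with

$$\epsilon\wedge\tfrac14\le\tau\mu'r'^2/N\le1.$$

Then $r'\le N^{1/4}$, and (6) holds for $(r',\mu')$ when $N$ and $\alpha_0$ are large. The resulting example also satisfies Assumption 2 for $(r,\mu)$. By Theorem 1, its error is bounded away from zero with probability at least $0.99$.

Suppose instead that $8r_0^2\tau>N$. A certificate for (3) has entries bounded by $1/\tau$, so $\operatorname{rank}\hat L\le\|G\|_F^2\le N^2/\tau^2\le64r_0^4$. Take $L_0=N\Theta$ with a fixed Hadamard order $q>64r_0^4$. Then $\|\hat L-L_0\|_\infty\ge\|\hat L-L_0\|/N\ge1$. ∎

**Remark 1.** With the tuning $\lambda\asymp\mu^{1/3}N^{-2/3}$ of Bai and Feng, and $8\le\mu\le N^{1/3}$, the condition in Corollary 1 is $\mu^2r^6/N\to0$. With $\lambda=(N\log N)^{-1/2}$ it is $\mu r^2\sqrt{\log N/N}\to0$. The latter is within a factor $\sqrt{\log N}$ of the limit in part b).

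**Remark 2.** Bai and Feng observe that their simulated mean squared error grows more slowly in $r$ than their cubic bound. Under their tuning and rate conditions, with $\alpha\ge\|L_0\|_\infty+1$, Theorem 2 gives a mean squared error of order $r(\mu N)^{-2/3}$. Theorem 1 shows that this order is attained once $r\ge C_0$.

**Remark 3.** Theorem 1 is a statement about the estimator, not a minimax bound, and its example may depend on $\lambda$. The estimator can be worse than the raw data. Take uniform errors, $\mu=8$, $r\asymp N^{0.3}$ and $\lambda=(N\log N)^{-1/2}$. Then $\|Y-L_0\|_\infty$ is bounded, and the mean squared error of PCP tends to zero. Yet in the example its largest error exceeds $N^{0.1}$ for large $N$, with probability at least $0.99$.

## 6 Conclusion

Where both theorems apply, the worst-case entrywise error of Principal Component Pursuit has order $\mu r^2/(\lambda N)$. One factor of $r$ comes from shrinkage. The other comes from a spurious factor that mild heteroskedasticity is enough to produce, and knowing the exact value of $\|L_0\|_\infty$ does not remove it.

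We have not treated weights above $c/\sqrt N$. It also remains open whether the factor $\sqrt{\log N}$ in Remark 1 can be removed, and whether identically distributed errors with a smooth density allow a larger rank.

## Appendix

### Proof of Lemma 3

Fix $j$, and let $\nu$ denote the centered part of the loss in $F_j$. For a fixed $R\ge\tau^2r$, put

$$\mathcal K_R=\{H:\phi(H)+\tau\|\mathcal P_{\Phi^\perp}H\|_*\le R\}.$$

For a sign matrix $\varepsilon$ and $H\in\mathcal K_R$, inequality (4) gives

$$|\langle\varepsilon,H\rangle|\le\|\mathcal P_\Phi\varepsilon\|_F\sqrt R+\|\mathcal P_\Phi\varepsilon\|_\infty R+\|\varepsilon\|R/\tau.$$

We have $\|\mathcal P_\Phi\varepsilon\|_F\le\sqrt{2r}\,\|\varepsilon\|$ and $\|\mathcal P_\Phi(e_ie_t^\top)\|_F^2\le2/k$. The $L^{5\log N}$ norm of the right side is therefore at most $CR(\sqrt N/\tau+\sqrt{\log N/k})$. By contraction and Markov's inequality,

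$$\sup_{\mathcal K_R}|\nu|=o(R)\quad\text{with probability at least }1-N^{-5}. \tag{A1}$$

We use (A1) for two values of $R$ and take a union bound over $j$.

First, $\|UV^\top\|_\infty\le1/k$. The subgradient inequality for the nuclear norm and (4) show that, on $\mathcal K_R$,

$$F_j(H)-F_j(0)\ge c\phi(H)+\tau\|\mathcal P_{\Phi^\perp}H\|_*-\tau\sqrt{r\phi(H)}-\frac\tau k\phi(H)-o(R).$$

Take $R=C_1\tau^2r$ with $C_1$ large. The right side is positive on the boundary of $\mathcal K_R$. By convexity of $F_j$, all its minimizers lie in $\mathcal K_R$.

Second, suppose that a certificate $G$ has at least $d=\lceil C_2r\rceil$ singular values above $1/2$. Let $O$ be the sum of the outer products of its first $d$ pairs of singular vectors. Then $\langle G,O\rangle\ge d/2$ and $\|O\|_F^2=\|O\|_*=d$.

For $\theta\in(0,1)$, both $H$ and $H-\theta\tau O$ lie in $\mathcal K_{C\tau^2d}$. The subgradient inequality for the loss and (A1) give

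$$\theta\tau^2d/2\le\rho(H-\theta\tau O)+o(\tau^2d)\le C\tau^2r+C\theta^2\tau^2d+o(\tau^2d).$$

This is false when $\theta$ is a small constant and $C_2$ is then chosen large.

Finally, $\operatorname{rank}(L_0+H)$ is at most the number of singular values of $G$ equal to one. Hence $\operatorname{rank}H\le Cr$. ∎

### Proof of Lemma 5

Fix $i$. Put $\pi_l=|\Pi_{il}|$, so that $\pi_l\le1/k$ and $\sum_l\pi_l^2\le1/k$. Write $\Delta=H-H'$ and $\mathcal X=F_i(H)-F_i(H')$. It suffices to bound $\sum_{l,t}\pi_l|\Delta_{lt}|$.

Let $T_{lt}$ be the distance from $Z_{0,lt}$ to the complement of the interval with endpoints $H_{lt}$ and $H_{lt}'$. Use a certificate at $H'$ to write $\mathcal X$ as a sum of nonnegative gaps in subgradient inequalities, one for each entry and one for the nuclear norm. If $l\ne i$ and $Z_{0,lt}$ lies strictly inside the interval, the gap for that entry is at least $2|H_{lt}-Z_{0,lt}|$. Therefore

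$$\mathcal X\ge2\sum_{l\ne i,\,t}T_{lt}. \tag{A2}$$

For a constant $C_3\ge1$, define

$$\mathcal T(H,H')=k\sum_{l\ne i,\,t}\big(\pi_l\wedge(T_{lt}/C_3)\big).$$

For fixed $(H,H')$, this is a sum of independent variables in $[0,1]$. Denote its mean by $\bar{\mathcal T}(H,H')$. Since $\mathbb Ee^{-\mathcal T}\le e^{-\bar{\mathcal T}/2}$, we have $\mathbb P(\mathcal T\le\bar{\mathcal T}/2-x)\le e^{-x}$.

By Lemma 3, it suffices to consider matrices of rank at most $Cr$ and Frobenius norm at most $N^2$. Discretizing their factors gives an $N^{-3}$-net in the maximum norm with log-cardinality at most $CNr\log N$. Passing to this net changes $\mathcal T$ and $\bar{\mathcal T}$ by at most one. With high probability, simultaneously for all $i$ and all such pairs,

$$\bar{\mathcal T}\le2\mathcal T+CNr\log N. \tag{A3}$$

Let $\mathcal S$ consist of the entries with $l\ne i$, $|H_{lt}|\vee|H_{lt}'|\le1$ and $|\Delta_{lt}|\ge4C_3\pi_l$. For such an entry, the minimum in $\mathcal T$ equals $\pi_l$ whenever the error falls in the middle half of the interval. For a fixed pair, this has probability at least $\underline f|\Delta_{lt}|/2$. By (A2), (A3) and (19),

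$$\frac{\underline f}2\sum_{\mathcal S}\pi_l|\Delta_{lt}|\le\frac{\bar{\mathcal T}}k\le\frac{\mathcal X}{C_3}+C\kappa.$$

The entries outside $\mathcal S$ fall into three groups:

- Those with $|H_{lt}|\vee|H_{lt}'|>1$ contribute at most $2(\phi(H)+\phi(H'))/k\le C\kappa$.
- Those with $|\Delta_{lt}|<4C_3\pi_l$ contribute at most $4C_3N/k\le4C_3\kappa$.
- The remaining entries lie in row $i$ and contribute at most $2N/k\le2\kappa$.

Taking $C_3\ge2/(\eta\underline f)$ completes the proof. ∎

## References

Abbe, E., J. Fan, K. Wang and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics* 48.

Alquier, P., V. Cottet and G. Lecué (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics* 47.

Bai, J. and J. Feng (2019). Robust principal component analysis with non-sparse errors. arXiv:1902.08735.

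Belloni, A., M. Chen, O. H. Madrid Padilla and Z. Wang (2023). High-dimensional latent panel quantile regression with an application to asset pricing. *Annals of Statistics* 51.

Candès, E., X. Li, Y. Ma and J. Wright (2011). Robust principal component analysis? *Journal of the ACM* 58.

Chandrasekaran, V., S. Sanghavi, P. Parrilo and A. Willsky (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization* 21.

Chen, Y., J. Fan, C. Ma and Y. Yan (2021). Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data. *Annals of Statistics* 49.

d'Orsi, T., C.-H. Liu, R. Nasser, G. Novikov, D. Steurer and S. Tiegel (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS* 34.

Elsener, A. and S. van de Geer (2018). Robust low-rank matrix estimation. *Annals of Statistics* 46.

Feng, J. (2024). Nuclear norm regularized quantile regression with interactive fixed effects. *Econometric Theory* 40.

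Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Salakhutdinov, R. and N. Srebro (2010). Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. arXiv:1002.2780.

Shen, Y. and D. Xia (2023). Quantile and pseudo-Huber tensor decomposition. arXiv:2309.02698.

Srebro, N., J. Rennie and T. Jaakkola (2005). Maximum-margin matrix factorization. *NeurIPS* 17.

Wang, B. and J. Fan (2022). Robust matrix completion with heavy-tailed noise. arXiv:2206.04276.
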